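\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Co}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\QC}{\mathsf{QChan}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
\title{Near-optimal tomography of quantum channels\\ with a known error set}
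\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An error set for a quantum channel is a linear space containing its Kraus operators. We ask how many queries are needed to learn a channel of Kraus rank at most $r$ to diamond-norm error $\epsilon$ when an error set of dimension $m$ is known. Existing optimal bounds concern the space of all $d_2\times d_1$ matrices. Our upper bounds hold for every error set, and the ambient dimensions enter only through logarithms.
\begin{itemize}
\item With quantum memory, the worst-case complexity is $\widetilde\Theta(mr/\epsilon^2)$, the same as for a rank-$r$ state in dimension $m$.
\item Without quantum memory, it is $\widetilde\Theta(mr^2/\epsilon^2)$ for channels with gapped Choi spectrum, and $\widetilde O(mr^2/\epsilon^4)$ in general.
\item The last algorithm tolerates further Kraus operators of total weight $\widetilde\Theta(\epsilon^2)$. For that class, the rate $\epsilon^{-4}$ is optimal when $m$ is large. When the weight exceeds a constant times $\epsilon^2$, the complexity jumps to $\Omega(m^2r/\epsilon^2)$.
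\end{itemize}
\end{abstract}

\section{Introduction}

Channel tomography reconstructs a channel $\cE$, with input dimension $d_1$ and output dimension $d_2$, from black-box queries. Its cost in diamond norm is well understood when the only prior information is a bound $r$ on the Kraus rank. Coherent protocols, which may keep quantum information between queries, need $\Theta(d_1d_2r/\epsilon^2)$ queries unless $d_1=rd_2$ \cite{MB25,CGOYZ26,CO26b}. For incoherent protocols, which measure everything after each query, Chen and Oufkir \cite{CO26a} obtained $\widetilde\Theta(d_1d_2r^2/\epsilon^2)$. These are also the costs of learning a rank-$r$ state in dimension $d_1d_2$, such as the Choi state. The guarantee over all inputs thus comes almost for free.

A noise model usually specifies more than a rank. It lists the operators from which the noise is built: for example, Pauli strings of low weight, photon-loss operators, or operators that respect a symmetry. As in error correction \cite{KL97}, what matters is the linear span $\cS$ of this list, which we call the \emph{error set}. Its dimension $m$ can be exponentially smaller than $d_1d_2$.

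The Choi state then lies in a known $m$-dimensional space and is cheap to learn. There is reason to expect the diamond norm to cost much more. In linear regression with $m$ features, about $m$ samples control the mean-square error, but controlling the uniform error can take $m^2$ samples even with the best design.

\begin{question}
Is a channel with an arbitrary known $m$-dimensional error set as easy to learn in diamond norm as an $m$-dimensional state of the same rank?
\end{question}

Up to logarithmic factors, we answer yes for coherent protocols. We also answer yes for incoherent protocols, provided the Choi spectrum is gapped or the error is constant. The proofs depend on trace preservation. The incoherent answer becomes no once the $r$ main Kraus operators may miss trace preservation by about $\epsilon^2$.

\subsection{Main results}

Fix a subspace $\cS\subseteq\Co^{d_2\times d_1}$ of dimension $m\ge2$, and let $1\le r\le m$ and $0<\epsilon\le1$. Write $\QC_{\cS}^{r,\eta}$ for the channels having Kraus operators $K_1,K_2,\ldots\in\cS$ with
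\[
 \sum_{i>r}K_i^\dagger K_i\preceq\eta I .
\]
We call $\eta$ the \emph{tail weight}; $\eta=0$ means Kraus rank at most $r$. A protocol \emph{learns} a class if, for every member $\cE$, it outputs a channel $\widehat\cE$ with $\|\widehat\cE-\cE\|_\diamond\le\epsilon$ with probability at least $2/3$. Ancillas and classical adaptivity are allowed, and only queries are counted. Throughout,
\[
 \Lambda=\log(4md_1),
\]
a tilde hides powers of $\Lambda$, and $c,C>0$ denote absolute constants.

\begin{theorem}[Coherent upper bound]\label{thm:coh}
For every $\cS$, the class $\QC_\cS^{r,0}$ can be learned with $O(mr\Lambda^3/\epsilon^2)$ queries.
\end{theorem}

Following \cite{CO26a}, call a channel in $\QC_\cS^{r,0}$ \emph{gapped} if its nonzero Choi eigenvalues are at least $c_{\rm gap}d_1/r$, for a fixed known constant $c_{\rm gap}\in(0,1]$. For $r=1$ every channel is gapped.

\begin{theorem}[Incoherent upper bound, gapped case]\label{thm:gap}
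For every $\cS$, the gapped channels in $\QC_\cS^{r,0}$ can be learned with $O(mr^2\Lambda^4/\epsilon^2)$ incoherent queries.
\end{theorem}

The next theorem also involves a \emph{row parameter} $w\le m^2$ of $\cS$, defined in Section~\ref{sec:probes}.

\begin{theorem}[Incoherent upper bounds, general case]\label{thm:gen}
For every $\cS$, an incoherent protocol learns $\QC_\cS^{r,\eta}$ with
\begin{enumerate}[label=\rm(\alph*)]
\item $O(mr^2\Lambda^4/\epsilon^4)$ queries if $\eta\le c\epsilon^2/\Lambda$;
\item $O\bigl((mr^2\Lambda^4+rw\Lambda^2)/\epsilon^2\bigr)$ queries if $\eta\le c\epsilon/\Lambda$.
\end{enumerate}
\end{theorem}

Spans of Pauli strings have $w=m$, and the full matrix space has $w=d_1^2\le mr$. In both cases part (b) gives $\widetilde O(mr^2/\epsilon^2)$. For arbitrary error sets, neither the power $\epsilon^{-4}$ in (a) nor the term $rw$ in (b) can be removed.

\begin{theorem}[Lower bounds]\label{thm:lb}
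Let $\epsilon\le c$. In each case below there is an error set $\cS$ with $\dim\cS\le m$ and $d_1\le m$ for which every incoherent protocol that learns $\QC_\cS^{r,\eta}$ needs the stated number of queries.
\begin{enumerate}[label=\rm(\alph*)]
\item If $\epsilon^3\le\eta\le\epsilon^2$ and $m/\log(2m)\ge Cr/\eta^2$, the number is
$\displaystyle\Omega\Bigl(\Bigl(\frac{\eta}{\epsilon^2}\Bigr)^{2}\frac{mr^2}{\epsilon^4\log(2m)}\Bigr)$.
\item If $\eta\ge C\epsilon^2$ and $m\ge3r$, the number is $\Omega(m^2r/\epsilon^2)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} collects the bounds. Its first three lower bounds are known and already hold for $d_1=1$.

\begin{table}[ht]
\centering
\caption{Query complexity in the worst case over $m$-dimensional error sets, for small $\epsilon$. The fourth lower bound assumes $m\ge\widetilde\Omega(r/\epsilon^4)$, and the fifth assumes $m\ge3r$.}\label{tab}
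\medskip
\begin{tabular}{llll}
\toprule
Protocol&Class&Upper bound&Lower bound\\
\midrule
Coherent&$\eta=0$&$\widetilde O(mr/\epsilon^2)$&$\Omega(mr/\epsilon^2)$ \cite{SSW25}\\
Incoherent&$\eta=0$, gapped&$\widetilde O(mr^2/\epsilon^2)$&$\Omega(mr^2/\epsilon^2)$ \cite{CO26a}\\
Incoherent&$\eta=0$&$\widetilde O(mr^2/\epsilon^4)$&$\Omega(mr^2/\epsilon^2)$ \cite{CO26a}\\
Incoherent&$\eta=c\epsilon^2/\Lambda$&$\widetilde O(mr^2/\epsilon^4)$&$\widetilde\Omega(mr^2/\epsilon^4)$\\
Incoherent&$C\epsilon^2\le\eta\le c\epsilon/\Lambda$&$\widetilde O(m^2r/\epsilon^2)$&$\Omega(m^2r/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of techniques}

\textbf{Upper bounds, common part.} An optimal-design argument gives an input state for which an orthonormal basis of $\cS$ satisfies $\sum_aE_a^\dagger E_a\preceq mI$. The norm of a random error $\sum_ag_aE_a$ also depends on $\sum_aE_aE_a^\dagger$. This second sum can have norm $m^2$ for every input state, as it does when $\cS$ consists of row vectors. However, the two sums have the same trace, so few directions are affected.

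We therefore treat only half of the input space at a time. On that half we find $r$ known operators whose span approximates the Kraus operators in operator norm, and we recurse on the other half. After $J=O(\log(2d_1))$ rounds, the problem is reduced to estimating an $rJ\times rJ$ matrix.

\medskip\noindent\textbf{Upper bounds, finding the good half.} State tomography gives an approximation whose squared residual $\Delta\succeq0$ has small trace. So $\Delta$ is small on most of the input space, but we must find out where. Trace preservation places $\Delta$ in a \emph{known real space of dimension at most $2mr$}. Projecting an unbiased estimate onto that space removes most of the noise. The remaining variance is bounded in terms of $\|\Delta\|$ itself, which lets us lower $\|\Delta\|$ step by step while discarding few dimensions.

This needs an estimator with the variance of a joint measurement. For gapped channels we build one from single copies. For general channels we use a cruder linear estimator, at the price of the rate $\epsilon^{-4}$.

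\medskip\noindent\textbf{Lower bounds.} We hide an unknown row of norm about $\epsilon$ in each Kraus operator. Such rows are slow to learn, but they disturb trace preservation by about $\epsilon^2$. A tail of that weight absorbs the disturbance. For a lighter tail, we cancel most of it inside the main Kraus operators. A quantum expander keeps the required error set small, and the cancelling term leaks information only at rate $\epsilon^4$.

\subsection{Related work}

\textbf{Channel tomography.} The closest work is \cite{CO26a}. Two of its ideas are our starting point: choosing the input state by an optimal-design criterion, and using trace preservation to measure what an estimate has missed. Its concentration bounds use the inequality $d_1\le rd_2$, which for the full space says $w\le mr$. General error sets need not satisfy this. The coherent bounds of \cite{MB25,CGOYZ26} also concern the full space, and the last step of our coherent protocol follows their argument. Structured classes studied earlier include low-degree channels in an average-case norm \cite{ADEP24} and unitaries supported on a Pauli subgroup \cite{GL25}. In zero-error information theory, the span of the Kraus operators is known as a non-commutative bipartite graph \cite{DSW16}.

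\medskip\noindent\textbf{Tools.} Lemma~\ref{lem:design} is the Kiefer--Wolfowitz argument \cite{KW60}. We use random purification \cite{TWZ25}, unbiased state estimators \cite{PSW25,PSTW25}, and Minsker's matrix mean estimator \cite{Min18}. Our Fisher-information bound adapts \cite{GM00,CO26a}. Approximating a maximally entangled projector by a quantum expander is an idea of \cite{AHL14}, and the Pauli expander is that of \cite{AS04}.

\subsection{Discussion}

We do not determine the power of $\epsilon$ in the third row of Table~\ref{tab}. By Theorem~\ref{thm:lb}(a), an improved algorithm for that row would have to exploit the absence of very light tails. We have not optimized logarithms, and for the full matrix space the cited bounds have fewer of them. It is also open whether the dependence on $d_1$ can be removed entirely.

\subsection{Organization}

Section~\ref{sec:prelim} sets up coordinates and estimators. Section~\ref{sec:ub} proves Theorems~\ref{thm:coh}--\ref{thm:gen}, and Section~\ref{sec:lb} proves Theorem~\ref{thm:lb}. In both sections the main argument comes before the technical lemmas.

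\section{Preliminaries}\label{sec:prelim}

\subsection{Norms, stacks and cuts}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt or Euclidean norm. Matrix units are $e_{aa'}$, and $\kett K=\sum_jK\ket j\otimes\ket j$. Restricting the output to the joint range of $\cS$, we may assume $d_2\le md_1$.

For a list $(A_i)$ of matrices of equal size, $\mathbf A$ is their vertical stack, so $\|\mathbf A\|^2=\|\sum_iA_i^\dagger A_i\|$. For a scalar matrix $M$, the stack $M\mathbf A$ has entries $\sum_jM_{ij}A_j$. The map $\Gamma(\mathbf A,\mathbf B):\rho\mapsto\sum_iA_i\rho B_i^\dagger$ is a partial trace of $\mathbf A\rho\mathbf B^\dagger$. Hence
\begin{equation}\label{eq:stack}
 \|M\mathbf A\|\le\|M\|\|\mathbf A\|,\qquad
 \|\Gamma(\mathbf A,\mathbf B)\|_\diamond\le\|\mathbf A\|\|\mathbf B\|.
\end{equation}

We identify subspaces with their orthogonal projections. To \emph{cut} a subspace $S$ by a Hermitian matrix $H$ at level $s>0$ is to pass to the span $S'\subseteq S$ of the eigenvectors of $SHS$ with eigenvalue at most $s$. Then $BHB\preceq sB$ for every $B\subseteq S'$. If $H\succeq0$, the cut removes at most $\tr(SH)/s$ dimensions.

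\subsection{Probes and coordinates}\label{sec:probes}

A \emph{probe} is a state $\sigma$ on $\Co^{d_1}$. It defines the form $\langle K,K'\rangle_\sigma=\tr(\sigma K^\dagger K')$ on $\cS$.

\begin{lemma}[Reference probe]\label{lem:design}
There is a probe $\sigma_*$ whose form is positive definite on $\cS$ and whose orthonormal bases $(E_a)$ satisfy $\sum_aE_a^\dagger E_a\preceq mI$.
\end{lemma}
\begin{proof}
Let $\sigma_*$ maximize the determinant of the Gram matrix of a fixed basis. The maximum is positive, as $I/d_1$ shows, and a change of basis only rescales the determinant. In a $\sigma_*$-orthonormal basis, the derivative of its logarithm towards a state $\rho$ is $\tr(\rho\sum_aE_a^\dagger E_a)-m$. This is nonpositive for every $\rho$.
\end{proof}

Fix any such probe and define $w=\|\sum_aE_aE_a^\dagger\|$. Since $\|E_a\|^2\le m$, we have $w\le m^2$. For Pauli spans and the full space, $\sigma_*=I/d_1$ works and gives the values quoted above.

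Every probe we use satisfies $\sigma\succeq(\sigma_*+I/d_1)/3$. From now on $E_1,\dots,E_m$ is an orthonormal basis for the probe in use, and $E(x)=\sum_ax_aE_a$. Write $K_i=E(x_i)$ with $x_i\in\Co^m$. A query on $\kett{\sqrt\sigma}$ produces $\sum_i\kett{K_i\sqrt\sigma}\bbra{K_i\sqrt\sigma}$. The map $x\mapsto\kett{E(x)\sqrt\sigma}$ is a known isometry, so each query yields one copy of the state
\[
 X=\sum_ix_ix_i^\dagger\quad\text{on }\Co^m.
\]
For an output projection $\Pi$, define a positive linear map by $\Phi_\Pi(xy^\dagger)=E(y)^\dagger\Pi E(x)$, and put $\Phi=\Phi_I$. Then
\begin{equation}\label{eq:basic}
 \Phi(X)=I,\qquad \Phi(I)=\sum_aE_a^\dagger E_a\preceq3mI,\qquad\sum_aE_aE_a^\dagger\preceq3wI.
\end{equation}
The first identity is trace preservation. The two bounds follow from \eqref{eq:stack}, because the basis is obtained from a $\sigma_*$-orthonormal one by a matrix of norm at most $\sqrt3$.

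The nonzero eigenvalues of $X$ are those of the Gram matrix $(\langle K_i,K_j\rangle_\sigma)$ of a minimal Kraus list. For a gapped channel, $\sigma\succeq I/(3d_1)$ shows that they are at least
\begin{equation}\label{eq:mu}
 \mu=c_{\rm gap}/(3r).
\end{equation}

\subsection{Estimators}

Our protocols make $O(\Lambda^2)$ estimates, each from fresh queries. Each may fail with conditional probability $\delta=c\Lambda^{-2}$, and we argue on the event that none fails. A protocol aborts if a subspace it computes is smaller than promised.

\begin{fact}[{\cite{TWZ25}; \cite[Theorems 1.1, 1.3, 1.5 and 1.7]{PSTW25}}]\label{fact:state}
Let $X$ be a state on $\Co^m$.
\begin{enumerate}[label=\rm(\roman*)]
\item Measuring one copy in a Haar-random basis, with outcome $\psi$, gives a snapshot $Y=(m+1)\psi\psi^\dagger-I$. It satisfies $\E Y=X$ and $\E|\tr(OY)|^2\le3\|O\|_2^2$ for every matrix $O$.
\end{enumerate}
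If $\rank X\le r$, then joint operations achieve the following.
\begin{enumerate}[label=\rm(\roman*),start=2]
\item From $n$ copies one obtains a Hermitian $\widehat X$ with $\E\widehat X=X$ and, for Hermitian $O$,
\[
 \Var\tr(O\widehat X)\le\tfrac2n\tr(O^2X)+\tfrac r{n^2}\tr(O^2).
\]
\item From $O((mr+\log(1/\delta))/b)$ copies one obtains a projection $P$ of rank at most $r$ such that $\tr(PX)\ge1-b$ with probability at least $1-\delta$.
\item One can convert $n$ copies of $X$ into $n$ copies of one random purification in $\Co^m\otimes\Co^r$.
\end{enumerate}
\end{fact}
Parts (i) and (ii) are the cited second-moment formulas with their nonpositive terms dropped. In (iii), $P$ is the support of a rank-$r$ estimate of fidelity at least $1-b$.

\begin{fact}[{\cite[Theorem 3.1]{Min18}}]\label{fact:minsker}
Let $Y$ be a random Hermitian $N\times N$ matrix with $\|\E Y^2\|\le v$, where $v$ is known. From $\lceil2vt^{-2}\log(2N/\delta)\rceil$ independent samples one can compute a Hermitian matrix within operator-norm distance $t$ of $\E Y$, with probability at least $1-\delta$.
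\end{fact}

If $y$ is a real random vector with $\E yy^{\mathrm T}\preceq sI$ and the matrices $H_\nu$ are Hermitian, then
\begin{equation}\label{eq:second}
 \E\Bigl(\sum_\nu y_\nu H_\nu\Bigr)^2\preceq s\sum_\nu H_\nu^2 .
\end{equation}
Indeed, for each vector $\xi$, the function $\|\sum_\nu y_\nu H_\nu\xi\|_2^2$ is a positive quadratic form in $y$ with trace $\sum_\nu\|H_\nu\xi\|_2^2$.

\begin{lemma}[Linear images of a state]\label{lem:linear}
Let $\cA$ be a known linear map from $\Co^{m\times m}$ to matrices of size polynomial in $md_1$. Suppose that both
\[
 \sum_{a,a'}\cA(e_{aa'})^\dagger\cA(e_{aa'})\quad\text{and}\quad\sum_{a,a'}\cA(e_{aa'})\cA(e_{aa'})^\dagger
\]
have norm at most $v$. Then $O(1+v\Lambda/t^2)$ snapshots estimate $\cA(X)$ to operator-norm error $t$. If $\cA$ preserves Hermiticity, the two sums are equal and the estimate is Hermitian.
\end{lemma}
\begin{proof}
The sums do not change if the matrix units are replaced by an orthonormal basis of Hermitian matrices. Expand a snapshot $Y$ in such a basis. By Fact~\ref{fact:state}(i) and \eqref{eq:second}, the Hermitian dilation of $\cA(Y)$ has second moment at most $3vI$. Apply Fact~\ref{fact:minsker} and read off the off-diagonal block. In the Hermitian case no dilation is needed.
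\end{proof}

In particular, $O(m\Lambda/t^2)$ snapshots estimate $X$ itself to error $t\le1$.

\section{Upper bounds}\label{sec:ub}

\subsection{Blocks and the algorithm}

For an input subspace $S$ of dimension $d\ge1$, we use the probe
\[
 \sigma_S=\frac13\Bigl(\sigma_*+\frac I{d_1}+\frac Sd\Bigr).
\]
Since $\sigma_S\succeq S/(3d)$, its coordinates satisfy
\begin{equation}\label{eq:trace}
 \|E(y)S\|_2^2\le3d\|y\|_2^2,\qquad \tr(S\Phi(Y))\le3d\tr Y\quad(Y\succeq0).
\end{equation}
Let $P$ be a projection on $\Co^m$, let $Q=I-P$, and let $\Pi$ be an output projection. We approximate $K_i$ by $\Pi E(Px_i)$. The difference is $D_i=(I-\Pi)E(x_i)+\Pi E(Qx_i)$, so the squared residual is
\begin{equation}\label{eq:Delta}
 \Delta=\sum_iD_i^\dagger D_i=\Phi_{I-\Pi}(X)+\Phi_\Pi(QXQ)=I-\Phi_\Pi(X-QXQ).
\end{equation}
The last equality uses $\Phi(X)=I$.

\begin{definition}[Block]
A \emph{$\beta$-block} in $S$ is a triple $(P,\Pi,B)$ with $\rank P\le r$, $B\subseteq S$, $\dim B\ge d/2$, and
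\[
 B\Phi(P)B\preceq24rB,\qquad B\Delta B\preceq\beta B .
\]
\end{definition}

The following proposition is proved in Section~\ref{sec:tech}.

\begin{proposition}[Finding a block]\label{prop:block}
Let $0<\beta\le1/\Lambda$. A $\beta$-block in any given $S$ can be found with
\begin{enumerate}[label=\rm(\alph*)]
\item $O(mr\Lambda/\beta)$ queries and joint measurements, if $\eta=0$;
\item $O(mr^2\Lambda^2/\beta)$ incoherent queries, if $\cE$ is gapped;
\item $O(mr^2\Lambda/\beta^2)$ incoherent queries, if $\eta\le\beta/82$.
\end{enumerate}
\end{proposition}

\paragraph{Algorithm.}
\begin{enumerate}
\item Set $S_1=\Co^{d_1}$. While $S_j\ne0$, find a $\beta$-block $(P_j,\Pi_j,B_j)$ in $S_j$ and set $S_{j+1}=S_j-B_j$. This ends after $J\le\log_2(2d_1)$ rounds.
\item Query with the probe $\bar\sigma=J^{-1}\sum_j\sigma_{S_j}$ and estimate $\cE$ as described in Section~\ref{sec:proofs}.
\item Return a channel closest to the estimate in diamond norm. This at most doubles the error.
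\end{enumerate}

\begin{lemma}[Joining the blocks]\label{lem:glue}
Put $k=rJ$ and use the coordinates of $\bar\sigma$. The blocks determine a contraction $A:\Co^m\to\Co^k$ and operators $F_1,\dots,F_k$ such that the operators $T_i=\sum_\nu(Ax_i)_\nu F_\nu$ satisfy
\[
 \|\mathbf F\|^2\le24k,\qquad\|\mathbf K-\mathbf T\|^2\le J\beta .
\]
\end{lemma}
\begin{proof}
Let $E^{(j)}$ and $\Phi^{(j)}$ be the maps of round $j$. Define
\[
 Ay=\frac1{\sqrt J}\bigl(P_j(E^{(j)})^{-1}E(y)\bigr)_{j\le J},\qquad
 F(y_1,\dots,y_J)=\sqrt J\sum_j\Pi_jE^{(j)}(y_j)B_j,
\]
where $y_j$ lies in the range of $P_j$. The map $A$ is a contraction because
\[
 \|Ay\|_2^2\le\frac1J\sum_j\langle E(y),E(y)\rangle_{\sigma_{S_j}}=\|y\|_2^2 .
\]
Let $F_\nu$ be the values of $F$ on a union of orthonormal bases of the $P_j$, padded with zeros. The subspaces $B_j$ are orthogonal, so
\[
 \sum_\nu F_\nu^\dagger F_\nu\preceq J\sum_jB_j\Phi^{(j)}(P_j)B_j\preceq24kI.
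\]
Finally, $\|(\mathbf K-\mathbf T)B_j\|^2\le\beta$ by the definition of a block, and $\sum_jB_j=I$. Hence every unit vector $\xi$ has $\|(\mathbf K-\mathbf T)\xi\|_2\le\sqrt\beta\sum_j\|B_j\xi\|_2\le\sqrt{J\beta}$.
\end{proof}

\subsection{Proofs of the upper bounds}\label{sec:proofs}

Define the truncated map
\[
 \cE_0=\Gamma(\mathbf T,\mathbf T)=\Gamma\bigl((AXA^\dagger)^{\mathrm T}\mathbf F,\mathbf F\bigr).
\]
It does not depend on the choice of Kraus list. Except in Theorem~\ref{thm:gen}(b), take $\beta=c\epsilon^2/\Lambda$. Then \eqref{eq:stack} and Lemma~\ref{lem:glue} give $\|\mathbf T\|\le2$ and
\[
 \|\cE-\cE_0\|_\diamond\le2\sqrt{J\beta}+J\beta\le\epsilon/4.
\]
It therefore suffices to estimate $\cE_0$ to error $\epsilon/4$.

\begin{proof}[Proof of Theorem~\ref{thm:coh}]
By Proposition~\ref{prop:block}(a), the blocks cost $O(mr\Lambda^3/\epsilon^2)$ queries.

For the final step, purify $n$ copies of $X$ by Fact~\ref{fact:state}(iv), and condition on the purification. View it as a matrix $U\in\Co^{m\times r}$ with $UU^\dagger=X$. Its columns are the coordinates of a Kraus list, for which $\mathbf T=(AU)^{\mathrm T}\mathbf F$.

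Apply Hayashi's covariant measurement \cite{Hay98}, whose outcome $\widehat U$ has density proportional to $|\tr(\widehat U^\dagger U)|^{2n}$ on the unit sphere. Up to an irrelevant phase,
\[
 \widehat U=\sqrt{1-t}\,U+\sqrt t\,g/\|g\|_2 .
\]
Here $t\sim\mathrm{Beta}(mr-1,n+1)$, so $\E t\le mr/n$, and $g$ is an independent standard Gaussian in $U^\perp$. By Jensen's inequality, restoring the missing Gaussian coordinate can only increase $\E\|Ag\|$. Since $A$ is a contraction of rank at most $k$, the standard Gaussian norm bound gives $\E\|Ag\|=O(\sqrt k+\sqrt r)$. The norm and direction of $g$ are independent, so $\E(\|Ag\|/\|g\|_2)=O(\sqrt{k/(mr)})$. Thus $\widehat{\mathbf T}=(A\widehat U)^{\mathrm T}\mathbf F$ satisfies
\[
 \E\|\widehat{\mathbf T}-\mathbf T\|\le2\,\E t+\|\mathbf F\|\;\E\sqrt t\;\E\frac{\|Ag\|}{\|g\|_2}
 =O\Bigl(\frac{mr}n+\frac k{\sqrt n}\Bigr).
\]
Take $n=\lceil C(mr+k^2)/\epsilon^2\rceil=O(mr\Lambda^2/\epsilon^2)$. By Markov's inequality and \eqref{eq:stack}, $\Gamma(\widehat{\mathbf T},\widehat{\mathbf T})$ is within $\epsilon/4$ of $\cE_0$ with probability at least $9/10$.
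\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:gap} and \ref{thm:gen}(a)]
Find the blocks by Proposition~\ref{prop:block}(b) or (c), respectively. Their total cost is within the claimed bound.

For $\cA(Y)=AYA^\dagger$, both sums in Lemma~\ref{lem:linear} equal $\|A\|_2^2AA^\dagger\preceq kI$. So $O(k^3\Lambda/\epsilon^2)=O(mr^2\Lambda^4/\epsilon^2)$ snapshots estimate $AXA^\dagger$ to error $c\epsilon/k$. By \eqref{eq:stack} and $\|\mathbf F\|^2\le24k$, this determines $\cE_0$ to error $\epsilon/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(b)]
Take $\beta=c\epsilon/\Lambda$. By Proposition~\ref{prop:block}(c), the blocks cost $O(mr^2\Lambda^4/\epsilon^2)$ queries. This time we keep the cross terms:
\[
 \cE=\Gamma(\mathbf K,\mathbf T)+\Gamma(\mathbf T,\mathbf K)-\cE_0+\Gamma(\mathbf K-\mathbf T,\mathbf K-\mathbf T).
\]
The last term has norm at most $J\beta\le\epsilon/8$, and $\cE_0$ is estimated as in the previous proof. The first two terms equal $\Gamma(\mathbf G,\mathbf F)$ and $\Gamma(\mathbf F,\mathbf G)$, where
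\[
 G_\nu=\sum_i\overline{(Ax_i)_\nu}\,K_i=E(XA^\dagger e_\nu).
\]
The linear map $X\mapsto\mathbf G$ sends $e_{aa'}$ to $\overline{Ae_{a'}}\otimes E_a$. By \eqref{eq:basic}, its two sums in Lemma~\ref{lem:linear} have norms at most $3mk$ and $3w$. Hence $O((mk+w)k\Lambda/\epsilon^2)$ snapshots estimate $\mathbf G$ to error $c\epsilon/\sqrt k$. This determines each cross term to error $\epsilon/8$.
\end{proof}

\subsection{Technical lemmas}\label{sec:tech}

Throughout this subsection, $S$ has dimension $d$ and the probe is $\sigma_S$.

\subsubsection{Blocks from a linear estimate}

\begin{proof}[Proof of Proposition~\ref{prop:block}(c)]
Put $b=\beta/82$, so that $\eta\le b$.

\smallskip\noindent\textbf{Step 1: the projection $P$.}
Estimate $X$ to operator-norm error $b/r$ with $O(mr^2\Lambda/b^2)$ snapshots. Let $P$ project onto the top $r$ eigenvectors of the estimate. A rank-$r$ projection $P'$ whose range contains $x_1,\dots,x_r$ has $\tr(P'X)\ge1-\eta$. Since $P$ maximizes the trace against the estimate, $\tr(PX)\ge\tr(P'X)-2b$. Therefore $\tr(QXQ)\le3b$.

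\smallskip\noindent\textbf{Step 2: the projection $\Pi$.}
The known matrix $R=\sum_aE_aSE_a^\dagger$ has trace at most $3md$. Let $\Pi$ be the cut of the output space by $R$ at level $24mr$. Then $\rank(I-\Pi)\le d/(8r)$.

Consider the middle expression in \eqref{eq:Delta}. Its part $\sum_{i\le r}K_i^\dagger(I-\Pi)K_i$ has rank at most $d/8$. The rest is positive, and by \eqref{eq:trace} its trace on $S$ is at most $\eta d+9bd\le10bd$. Hence $S\Delta S$ has at most $d/4$ eigenvalues above $80b$. The same holds for each of its compressions.

\smallskip\noindent\textbf{Step 3: a subspace of small variance.}
Choose coordinates in which $P$ selects the first $r$ basis vectors. Put $L_a=\Pi E_aS$ and $\cA(Y)=S\Phi_\Pi(Y-QYQ)S$. Then $\cA(e_{aa'})=L_{a'}^\dagger L_a$ if $\min(a,a')\le r$, and it is zero otherwise. The known matrix $V=\sum_{a,a'}\cA(e_{aa'})^\dagger\cA(e_{aa'})$ satisfies
\[
 \tr V\le2\sum_{a'\le r}\tr\bigl(L_{a'}^\dagger\,\Pi R\Pi\,L_{a'}\bigr)\le2\cdot24mr\cdot3rd=144mr^2d .
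\]
Cut $S$ by $V$ at level $1152mr^2$, and then by $\Phi(P)$ at level $24r$. Each cut removes at most $d/8$ dimensions. Call the result $S'$.

\smallskip\noindent\textbf{Step 4: the block.}
By \eqref{eq:Delta}, $S'\Delta S'=S'-S'\cA(X)S'$. Lemma~\ref{lem:linear} estimates this to error $b$ with $O(mr^2\Lambda/b^2)$ snapshots. Let $B$ be the cut of $S'$ by the estimate at level $81b$. By Step 2 and Weyl's inequality, this removes at most $d/4$ dimensions. Thus $\dim B\ge d/2$ and $B\Delta B\preceq82bB$.
\end{proof}

\subsubsection{Blocks from a projected estimate}

We now take $\Pi=I$ and write $Z=QXQ$, so that $\Delta=\Phi(Z)$. Call a random Hermitian matrix $\widehat Z$ an \emph{$n$-estimator} if
\begin{equation}\label{eq:nest}
 \pm(\E\widehat Z-Z)\preceq\frac Z{32\sqrt{d_1}},\qquad
 \Var\tr(O\widehat Z)\le\frac2n\tr(O^2Z)+\frac r{n^2}\tr(O^2)
\end{equation}
for every Hermitian $O$.

\begin{lemma}[Locating the small part of the residual]\label{lem:descent}
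Let $b=\beta/192$. Suppose $P$ is known, $\rank P\le r$, and $\tr Z\le b$. Put $i_0=\lceil\log_4m\rceil$ and $n_i=\lceil mr/(2^ib)\rceil$. Given $O(\Lambda)$ independent samples of an $n_i$-estimator for each $1\le i\le i_0$, one can find $B$ such that $(P,I,B)$ is a $\beta$-block.
\end{lemma}
\begin{proof}
By \eqref{eq:Delta}, $\Delta$ belongs to the known real space
\[
 \cL_0=\mathbb RI+\{\Phi(Y-QYQ):Y=Y^\dagger\},\qquad\dim\cL_0\le1+2mr-r^2\le2mr .
\]
Put $\lambda_i=192\cdot4^ib$. We construct subspaces $S^{(i_0)}\supseteq\dots\supseteq S^{(0)}$ with $\|S^{(i)}\Delta S^{(i)}\|\le\lambda_i$. Let $S^{(i_0)}$ be the cut of $S$ by $\Phi(P)$ at level $24r$, which removes at most $d/8$ dimensions. The required bound holds because $\|\Delta\|\le3mb\le\lambda_{i_0}$ by \eqref{eq:basic}.

Now fix $i\ge1$ and abbreviate $U=S^{(i)}$, $\lambda=\lambda_i$, $n=n_i$.

\smallskip\noindent\textbf{Step 1: scalar variances.}
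Let $\Phi^*$ be the trace adjoint of $\Phi$, so $y^\dagger\Phi^*(\ell)x=\tr(E(y)^\dagger E(x)\ell)$. Let $\ell=U\ell U$ be Hermitian. Cauchy--Schwarz and \eqref{eq:trace} give
\[
 \|\Phi^*(\ell)x\|_2^2\le3d\|E(x)\ell\|_2^2,\qquad\text{that is,}\qquad\Phi^*(\ell)^2\preceq3d\,\Phi^*(\ell^2).
\]
Apply \eqref{eq:nest} with $O=\Phi^*(\ell)$. Using $\|U\Delta U\|\le\lambda$ and $\Phi(I)\preceq3mI$, we get
\begin{equation}\label{eq:scalar}
 \Var\tr\bigl(\ell\,\Phi(\widehat Z)\bigr)
 \le\frac{6d}n\tr(\ell^2\Delta)+\frac{3dr}{n^2}\tr\bigl(\ell^2\Phi(I)\bigr)
 \le9d\Bigl(\frac\lambda n+\frac{mr}{n^2}\Bigr)\|\ell\|_2^2 .
\end{equation}

\smallskip\noindent\textbf{Step 2: projection.}
Let $(\ell_\nu)$ be a Hilbert--Schmidt orthonormal basis of $U\cL_0U$. Project $U\Phi(\widehat Z)U$ onto this space:
\[
 H=\sum_\nu\tr\bigl(\ell_\nu\Phi(\widehat Z)\bigr)\,\ell_\nu .
\]
The projection fixes $U\Delta U$ and contracts the Hilbert--Schmidt norm. By positivity of $\Phi$ and \eqref{eq:nest},
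\begin{equation}\label{eq:bias}
 \|\E H-U\Delta U\|\le\|U\Phi(\E\widehat Z-Z)U\|_2\le\lambda/32 .
\end{equation}

\smallskip\noindent\textbf{Step 3: matrix variance.}
The known matrix $\sum_\nu\ell_\nu^2$ has trace at most $2mr$. Cut $U$ by it at level $2^{i+4}mr/d$, obtaining $U'$. This removes at most $2^{-i-3}d$ dimensions. Combining \eqref{eq:second}, \eqref{eq:scalar} and $mr/n\le2^ib$ gives
\[
 \bigl\|\E\bigl(U'(H-\E H)U'\bigr)^2\bigr\|
 \le144\cdot2^i\Bigl(\lambda\frac{mr}n+\frac{m^2r^2}{n^2}\Bigr)
 \le144(4^ib\lambda+8^ib^2)\le\lambda^2 .
\]
With \eqref{eq:bias}, this shows $\|\E(U'HU')^2\|\le3\lambda^2$. By Fact~\ref{fact:minsker} and \eqref{eq:bias}, $O(\Lambda)$ samples estimate $U'\Delta U'$ to error $\lambda/16$.

\smallskip\noindent\textbf{Step 4: the next subspace.}
By \eqref{eq:trace}, $\tr(S\Delta)\le3bd$. So $U'\Delta U'$ has at most $4^{-i}d/8\le2^{-i-3}d$ eigenvalues above $\lambda/8$. Let $S^{(i-1)}$ be the cut of $U'$ by the estimate at level $3\lambda/16$. This removes at most $2^{-i-3}d$ dimensions, and $\|S^{(i-1)}\Delta S^{(i-1)}\|\le\lambda/4=\lambda_{i-1}$.

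\smallskip
Altogether at most $d/8+2\sum_{i\ge1}2^{-i-3}d=3d/8$ dimensions are removed. Since $\lambda_0=\beta$, we may take $B=S^{(0)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}(a)]
Obtain $P$ from Fact~\ref{fact:state}(iii). If $\widehat X$ is the $n$-copy estimator of Fact~\ref{fact:state}(ii), then $Q\widehat XQ$ is an $n$-estimator, because $\tr((QOQ)^2X)\le\tr(O^2Z)$. Apply Lemma~\ref{lem:descent} and note that $\sum_in_i=O(mr/b)$.
\end{proof}

\subsubsection{Single-copy estimators for gapped states}

A linear single-copy estimate of $Z$ is too noisy for \eqref{eq:nest}. We instead recover $Z$ from the other blocks of $X$.

\begin{lemma}\label{lem:gapped}
Let $\rank X\le r$, let the nonzero eigenvalues of $X$ be at least $\mu\le1/r$, and let $b\le1$. With $O(m\Lambda/(\mu^2b))$ snapshots one finds $P$ such that $\rank P\le r$ and $\tr Z\le b$. After that, each sample of an $n$-estimator costs $O(\Lambda(n/\mu+r/\mu^2))$ snapshots.
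\end{lemma}
\begin{proof}
\textbf{Step 1: a series for $Z$.}
Compute $\widetilde X$ with $\|\widetilde X-X\|\le t=\mu\sqrt b/8$. Let $P$ be its spectral projection for eigenvalues at least $\mu/2$. Then $\rank P=\rank X$, $PXP\succeq\mu P/2$, and $\|QXP\|\le t$. Since $PXP$ has the same rank as $X$, its Schur complement vanishes. With inverses taken on the range of $P$,
\[
 Z=QX(PXP)^{-1}XQ,\qquad\tr Z\le2rt^2/\mu\le b .
\]
Put $R=(P\widetilde XP)^{-1}$, $L=QXR^{1/2}$ and $N=P-R^{1/2}XR^{1/2}$. Then $\|R\|\le2/\mu$, $\|N\|\le1/4$, $\|L\|^2\le\mu/32$, and
\begin{equation}\label{eq:series}
 Z=L(P-N)^{-1}L^\dagger=L\sum_{j\ge0}N^jL^\dagger,\qquad LL^\dagger\preceq2Z .
\end{equation}

\smallskip\noindent\textbf{Step 2: the estimator.}
Let $n'=\lceil42n/\mu+48r/\mu^2\rceil$. In the definitions of $L$ and $N$, replace $X$ by independent averages of $n'$ snapshots. This gives independent unbiased estimates $\widehat L_1,\widehat L_2,\widehat N_1,\dots,\widehat N_h$. Set
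\[
 \widehat M_0=P,\qquad\widehat M_j=P+\widehat N_j\widehat M_{j-1},
\]
and let $\widehat Z$ be the Hermitian part of $\widehat L_1\widehat M_h\widehat L_2^\dagger$. The mean $M_j=\E\widehat M_j$ is a partial sum of the series in \eqref{eq:series}. Hence $\|M_j\|^2\le2$ and $\pm(\E\widehat Z-Z)\preceq2\cdot4^{-h}Z$. Some $h=O(\Lambda)$ meets the bias condition in \eqref{eq:nest}.

\smallskip\noindent\textbf{Step 3: the variance.}
Call a centered random matrix $\Xi$ \emph{$s$-bounded} if $\E|\tr(Y\Xi)|^2\le s\|Y\|_2^2$ for all $Y$. If it has at most $r$ rows, then $\E\|\Xi Y\|_2^2\le rs\|Y\|_2^2$. The same bound holds for $Y\Xi$ if it has at most $r$ columns.

By Fact~\ref{fact:state}(i), $\Xi_j=\widehat L_j-L$ is $s$-bounded and $\widehat N_j-N$ is $s_1$-bounded, where
\[
 s=\frac6{\mu n'}\le\frac1{7n},\qquad s_1=\frac{2s}\mu\le\frac1{4r}.
\]
The two terms in $\widehat M_j-M_j=N(\widehat M_{j-1}-M_{j-1})+(\widehat N_j-N)\widehat M_{j-1}$ are uncorrelated. So $\widehat M_j-M_j$ is $v_j$-bounded, where $v_0=0$ and
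\[
 v_j=v_{j-1}/16+s_1(2+rv_{j-1}).
\]
By induction $v_j\le4s_1\le1/r$. Consequently, multiplying a fixed matrix by $\widehat M=\widehat M_h$ on either side increases its squared Hilbert--Schmidt norm by a factor of at most $3$ in expectation.

Finally, $\widehat L_1\widehat M\widehat L_2^\dagger$ minus its mean equals
\[
 L(\widehat M-M_h)L^\dagger+\Xi_1\widehat ML^\dagger+L\widehat M\Xi_2^\dagger+\Xi_1\widehat M\Xi_2^\dagger .
\]
These four terms are uncorrelated, so for Hermitian $O$,
\[
 \Var\tr(O\widehat Z)\le\bigl(4s_1\|L\|^2+3s+3s\bigr)\|OL\|_2^2+3rs^2\|O\|_2^2
 \le14s\tr(O^2Z)+3rs^2\tr(O^2).
\]
Since $s\le1/(7n)$, this proves \eqref{eq:nest}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}(b)]
Combine Lemmas~\ref{lem:descent} and \ref{lem:gapped}, with $\mu$ from \eqref{eq:mu}. Since $r\le m$ and $\beta\le1/\Lambda$, the cost is
\[
 O\Bigl(\frac{m\Lambda}{\mu^2b}+\Lambda^2\sum_{i\le i_0}\Bigl(\frac{n_i}\mu+\frac r{\mu^2}\Bigr)\Bigr)=O\Bigl(\frac{mr^2\Lambda^2}\beta\Bigr).\qedhere
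\]
\end{proof}

\section{Lower bounds}\label{sec:lb}

\subsection{Main proof}

\paragraph{The channels.}
Let $\theta=C_1\epsilon$, where $C_1$ is a large constant and $\epsilon$ is small. The input space is $\Co^k=\Co^{k/r}\otimes\Co^r$, and $L_i=I\otimes\bra i$. The output space is $\Co^{k/r}\oplus\Co\ket*\oplus\Co\ket\perp$. Given $M\in\Co^{k\times k}$ and $V\in\Co^{r\times k}$ with
\[
 T=I-M^\dagger M-\theta^2V^\dagger V\succeq0,
\]
consider the Kraus operators
\begin{equation}\label{eq:family}
 K_i=L_iM+\theta\ket*\bra iV\quad(i\le r),\qquad K_{r+j}=\ket\perp\bra j\sqrt T\quad(j\le k).
\end{equation}
They define a channel of tail weight $\|T\|$. In both families below, $M$ and $V$ depend on a matrix $W\in\Co^{p\times q}$ with $\|W\|\le1$ and $p\le q$. We write $\cE_W$ for the channel.

\paragraph{The family for part (b).}
Let $k$ be the largest multiple of $r$ with $3k\le m$, so $k\ge m/6$. Take $(p,q)=(r,k)$, $V=W$, and $M=\kappa I$ with $\kappa^2=1-2\theta^2$. Then $T=\theta^2(2I-W^\dagger W)$ lies between $\theta^2I$ and $2\theta^2I$. All Kraus operators lie in a fixed space of dimension at most $r+2k\le m$.

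\paragraph{The family for part (a).}
Put $\gamma=\eta/(4\theta^2)$, so that $\theta^2\le\gamma\le1$, and let $g=\lceil2\gamma^{-2}\log(2m)\rceil$. Let $a$ be the largest power of two with $(g+3)a^2r\le m$, and put $k=a^2r$. The hypothesis on $m$ ensures that $a$ exists and that
\begin{equation}\label{eq:size}
 k=\Omega\bigl(\gamma^2m/\log(2m)\bigr),\qquad a\theta^2\ge1 .
\end{equation}
Let $\ket\omega=\kett{I_a}/\sqrt a$. There are Pauli strings $U_1,\dots,U_g$ on $\Co^a$ such that
\[
 H_0=\frac1g\sum_jU_j\otimes\overline{U_j}\quad\text{satisfies}\quad\bigl\|H_0-\ket\omega\bra\omega\bigr\|\le\gamma .
\]
To see this, choose them uniformly at random. The matrix $H_0$ is diagonal in the Bell basis and fixes $\ket\omega$. Each of its other $a^2-1<m$ eigenvalues is an average of $g$ independent signs. By Hoeffding's inequality, each exceeds $\gamma$ in modulus with probability at most $1/m$.

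Take $p=q=ar$ and $\widetilde W=I_a\otimes W$. With $\kappa^2=1-3\gamma\theta^2$ and $\alpha=\theta^2/(2\kappa)\le\theta^2$, define
\[
 V=(\bra\omega\otimes I_r)\widetilde W,\qquad
 H=\widetilde W^\dagger(H_0\otimes I_r)\widetilde W,\qquad
 M=\kappa I-\alpha H .
\]
The term $-\alpha H$ cancels most of $\theta^2V^\dagger V$:
\begin{equation}\label{eq:T}
 T=3\gamma\theta^2I+\theta^2\widetilde W^\dagger\bigl((H_0-\ket\omega\bra\omega)\otimes I_r\bigr)\widetilde W-\alpha^2H^2,
 \qquad\gamma\theta^2I\preceq T\preceq\eta I .
\end{equation}
Moreover,
\begin{equation}\label{eq:H}
 H=\frac1g\sum_jU_j\otimes W^\dagger(\overline{U_j}\otimes I_r)W .
\end{equation}
So $L_iM$ lies in $\operatorname{span}\{I,U_1,\dots,U_g\}\otimes\Co^{a\times q}$, where $aq=k$. All Kraus operators therefore lie in a fixed space of dimension at most $(g+3)k\le m$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose $n$ incoherent queries learn one of these families. Let $c_0$ be the constant in Lemma~\ref{lem:vt}. Repeat the protocol $O(1)$ times, and keep an output that is within $2\epsilon$ of more than half of the outputs. Its error is at most $3\epsilon$, except with probability $c_0/16$.

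Let $\cE_{\widehat W}$ be a member of the family closest to that output. On success $\|\cE_{\widehat W}-\cE_W\|_\diamond\le6\epsilon$, and Lemma~\ref{lem:sep} gives
\[
 \|\widehat W-W\|_2^2\le p\,(12/C_1+4\theta^2)^2\le c_0p/4 .
\]
In every case $\|\widehat W-W\|_2^2\le4p$. So the mean squared error is at most $c_0p/2$ for every $W$.

Let $f$ bound the trace of the one-query Fisher information. Conditional scores are centered, so Fisher information adds along an adaptive transcript; see \cite[Section 4.2.2]{CO26a}. The whole experiment thus has Fisher trace $O(nf)$, and Lemma~\ref{lem:vt} forces $n=\Omega(pq^2/f)$.

In part (b), Lemma~\ref{lem:fisher} gives $n=\Omega(rk^2/\theta^2)=\Omega(m^2r/\epsilon^2)$. In part (a), it gives $n=\Omega(a^2r^3/\theta^4)=\Omega(kr^2/\epsilon^4)$, and \eqref{eq:size} completes the proof.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}[Separation]\label{lem:sep}
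In both families, $\|\cE_W-\cE_{W'}\|_\diamond\ge\theta\|W-W'\|_2/(2\sqrt p)-2\theta^3$.
\end{lemma}
\begin{proof}
The output block with row $\ket*$ and columns in $\Co^{k/r}$ is $\theta\sum_i\bra iV\rho M^\dagger L_i^\dagger$. Put $D=V-V'$ and $\Psi(\rho)=\sum_i\bra iD\rho L_i^\dagger$. We have $\|V\|\le1$, $\|M-\kappa I\|\le\theta^2$ and $\kappa\ge1/2$. By \eqref{eq:stack},
\[
 \|\cE_W-\cE_{W'}\|_\diamond\ge\tfrac\theta2\|\Psi\|_\diamond-2\theta^3.
\]
For $D\ne0$, let $Y=(D^\dagger D)^{1/2}/\|D\|_2$, and apply $\Psi\otimes\mathrm{id}$ to $\kett Y\bbra{I/\sqrt k}$, which has trace norm one. The vectors $\kett{L_i/\sqrt k}$ are orthogonal, with norm $r^{-1/2}$. So the result has trace norm $\|DY\|_1/\sqrt r=\|D\|_2/\sqrt r$. In both families this equals $\|W-W'\|_2/\sqrt p$; in family (a) we use $\|D\|_2^2=\|W-W'\|_2^2/a$.
\end{proof}

\begin{lemma}[One-query Fisher information]\label{lem:fisher}
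Use the real and imaginary parts of the entries of $W$ as coordinates. For every single-query experiment, the trace of the Fisher information is at most $76\theta^4a$ in family {\rm(a)} and at most $8\theta^2$ in family {\rm(b)}.
\end{lemma}
\begin{proof}
The outcome $y$ has density $\sum_i\bbra{K_i}G_y\kett{K_i}$, where $G_y\succeq0$ and $\int G_y=I\otimes\sigma^{\mathrm T}$ for a state $\sigma$ \cite[Section 2.2]{CO26a}. Split the density as $u_1+u_2$, according to $i\le r$ and $i>r$. By Cauchy--Schwarz, the Fisher trace is at most $\sum_{l=1}^2\int\|\nabla u_l\|_2^2/u_l$.

Suppose that $K_i=K_i^0+\sum_\nu z_{i\nu}(W)N_\nu$ for $i\le r$, with $K_i^0$ and $N_\nu$ fixed. Suppose also that the derivative of $W\mapsto z$ has norm at most one between Hilbert--Schmidt spaces. Then
\[
 \|\nabla u_1\|_2^2\le4\sum_{i\le r,\,\nu}|\bbra{N_\nu}G_y\kett{K_i}|^2\le4u_1\sum_\nu\bbra{N_\nu}G_y\kett{N_\nu}.
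\]
So $u_1$ contributes at most $4\|\mathbf N\|^2$.

By \eqref{eq:family}, $u_2=\tr(G_y'T)$ with $G_y'\succeq0$ and $\int\tr G_y'=1$. Suppose $T\succeq\tau I$, and every derivative of $T$ in a unit direction has operator norm at most $\tau'$. Then $\|\nabla u_2\|_2\le\tau'\tr G_y'$ and $u_2\ge\tau\tr G_y'$. Hence the Fisher trace is at most
\[
 4\|\mathbf N\|^2+(\tau')^2/\tau .
\]

In family (b), take $z=W$, $N_j=\theta\ket*\bra j$, $\tau=\theta^2$ and $\tau'=2\theta^2$. The bound is $8\theta^2$.

In family (a), use two groups of coefficients. The entries of $\sqrt{a/2}\,V$ multiply the operators $\theta\sqrt{2/a}\,\ket*\bra j$. By \eqref{eq:H}, the entries of $(8g)^{-1/2}W^\dagger(\overline{U_j}\otimes I_r)W$ multiply the operators $-\alpha\sqrt{8/g}\,U_j\otimes e$, where $e$ runs over the $a\times q$ matrix units. The derivative of each group has squared norm at most $1/2$, and
\[
 \|\mathbf N\|^2=2\theta^2/a+8\alpha^2a .
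\]
By \eqref{eq:T}, we may take $\tau=\gamma\theta^2$ and $\tau'=2\gamma\theta^2+4\alpha^2\le6\gamma\theta^2$. The total is at most $8\theta^2/a+32\theta^4a+36\gamma\theta^2$, which is at most $76\theta^4a$ by \eqref{eq:size}.
\end{proof}

\begin{lemma}[Van Trees bound on a matrix ball]\label{lem:vt}
There is an absolute constant $c_0>0$ with the following property. If an incoherent experiment on either family has Fisher trace at most $pq^2$ for all $W$, then every estimator with $\|\widehat W\|\le1$ has $\sup_W\E\|\widehat W-W\|_2^2\ge c_0p$.
\end{lemma}
\begin{proof}
There are $N=2pq$ real coordinates. Let $\varphi$ be the centered Gaussian density with variance $s^2=c/q$ per coordinate. Since $p\le q$, we can choose $c$ so that $\|W\|\le1/2$ has probability at least $1/2$.

The cutoff $\chi=\min\{1,(2-2\|W\|)_+\}$ is $2$-Lipschitz. The prior $\pi\propto\chi^2\varphi$ vanishes on the boundary of the unit ball, and its normalizing constant is at least $1/2$. Its Fisher trace is therefore
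\[
 4\int\|\nabla\sqrt\pi\|_2^2\le16\Bigl(4+\frac N{4s^2}\Bigr)=O(pq^2).
\]
Each transcript has a likelihood that is polynomial in $W$, so the multivariate van Trees inequality \cite{GL95} applies. It bounds the Bayes risk below by $N^2$ divided by the sum of the Fisher traces of the experiment and of the prior. This is $N^2/O(pq^2)=\Omega(p)$.
\end{proof}

\section*{Statement on the use of AI}
This paper, including its proofs, was written by an AI model.

\end{document}
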